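# Speaker Changes Reveal the Fisher Subspace Under Correlated Gaussian Noise: A Spectral Algorithm and a Matching Low-Degree Lower Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fisher linear semi-discriminant analysis replaces speaker labels by the knowledge that neighboring frames tend to share a speaker. Its guarantees require the variability unrelated to the speaker to average out within a short window. This paper removes that requirement. Each frame is modeled as a speaker mean in $\mathbb R^d$ plus stationary Gaussian noise with unknown correlations across features and time. Means and noise spectrum are bounded, the total scatter is well conditioned, and speaker changes occur along every direction in which the means differ. Suppose that consecutive frames share a speaker with frequency at least $q$, and let $\theta_j=(2j)!!/(2j+1)!!$, that is, $1,2/3,8/15,16/35,\dots$ for $j=0,1,2,3,\dots$ If $\theta_j<q<\theta_{j-1}$, a spectral algorithm recovers the supervised Fisher subspace from $O(d^{2j}\log d)$ frames. The exponent does not depend on the number of speakers. It is optimal for low-degree polynomial estimators: there is a Markov conversation on which they fail with $d^{2j-\beta}$ frames, for every $\beta>0$. Without a limit on computation, $O(d)$ frames suffice for every $q>0$. The algorithm draws its information from the speaker changes. Given only unordered single-speaker windows from $k$ speakers, low-degree estimators can need nearly $d^k$ windows.**

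***Index Terms*—Fisher linear discriminant analysis (FLD), low-degree polynomials, must-link constraints, speaker diarization.**

## I. Introduction

Deciding who spoke when in a recording is much easier in a feature space that retains only the differences between its speakers. Fisher linear discriminant analysis (FLD) provides such a space, but it needs the labels that diarization is meant to produce. Giannakopoulos and Petridis [1] proposed to treat each short single-speaker window as a class of its own, called a *class thread*. Their method, Fisher linear semi-discriminant analysis (FLsD), is related to relevant component analysis [2] and slow feature analysis [3].

The analysis in [1] allows the frames of a thread to be dependent. If every thread mean lies within $\delta$ of its speaker's mean, the scatter matrices are perturbed by at most $\delta^2$. This error does not shrink as the recording grows. It leaves open whether temporal continuity can actually replace labels when the noise also varies slowly, and how long a recording this would take.

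Later exact results rely on independent noise. Bansal *et al.* [4] show that contrastive learning finds the Fisher subspace of a Gaussian mixture from pairs that are only sometimes correct, provided the two samples are independent given their classes. Related independence conditions underlie recent results on hidden Markov clustering [5] and predictive self-supervision [6]. Gulati and Nemenman [7] document how predictive objectives lock on to slow noise.

One could instead ignore the time order and fit a Gaussian mixture with an unknown common covariance. For $k$ components this has statistical query complexity $d^{\Omega(k)}$ [8]. For separated mixtures with smallest weight $\pi_{\min}$, the algorithm of [9] uses $d^{O(\log(1/\pi_{\min}))}$ samples. Even for two components there is evidence of a gap between $d$ and $d^2$ samples [10]. For independent pairs that are correct with probability $q$, list-decodable covariance estimation [11] could be applied to their differences, at a cost of $d^{\mathrm{poly}(1/q)}$.

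This paper works in the common-covariance Gaussian model, in which FLD loses no information, and lets the noise have any bounded spectrum. Under the conditions stated in Assumption 1, the contributions are as follows.

- A spectral algorithm recovers the Fisher subspace consistently, with no bound on $\delta$ and no model for the order of the speakers (Theorem 1). For a fixed number of distinct speakers with non-negligible shares, it attains the supervised frame-by-frame error (Corollary 1).
- Its sample exponent, shown in Table I, is optimal for low-degree polynomial estimators at every $q$ other than the thresholds. The lower bound covers estimators that use the whole recording and all time lags (Theorem 3).
- Without a limit on computation, a number of frames linear in $d$ suffices (Theorem 2).
- If only unordered pure threads are kept, the low-degree exponent grows with the number of speakers (Proposition 1).

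TABLE I. Frames needed, up to factors $d^{o(1)}$. The upper bounds are polynomial-time and the lower bounds are low-degree.

| Frequency $q$ of keeping the speaker | Mean turn length $1/(1-q)$ | Frames |
|---|---|---|
| $2/3<q<1$ | above $3$ | $d^2$ |
| $8/15<q<2/3$ | $15/7$ to $3$ | $d^4$ |
| $16/35<q<8/15$ | $35/19$ to $15/7$ | $d^6$ |
| $q\to0$ | near $1$ | $d^{(\pi/2+o(1))/q^2}$ |

Several ingredients are borrowed. Differencing is standard in change-point problems with dependent noise [12]. Finding a subspace from higher moments is non-Gaussian component analysis [13], where moment order $r$ corresponds to $d^{r/2}$ independent samples [14]. Square reshaping of tensors comes from [15]. The value $2/3$ also appears in the planted sparse vector problem [16], and the numbers $\theta_j$ are classical values of the Christoffel function [17]. Hiding a moment-matched law in a random direction is due to [8], and [18] uses such laws with a heavy atom. The lower bound below requires a finite Markov chain that imitates a Gaussian *process* while rarely moving.

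Section II defines the estimator and proves its guarantees. Section III applies it to diarization. Section IV proves the lower bounds, and Section V discusses the limitations. Two technical lemmas are proved in the Appendix.

## II. The Fisher Subspace From Speaker Changes

### A. Background and Model

The frames are
$$x_t=\mu_{c(t)}+g_t\in\mathbb R^d,\qquad t=0,\dots,T.$$
The speaker sequence $c(t)$ is arbitrary and fixed. The noise $g$ is a centered stationary Gaussian process.

Let $S_w=\mathbb E g_tg_t^\top$, let $S_b$ be the empirical covariance of the vectors $\mu_{c(t)}$, and let $S_m=S_w+S_b$. Write $V$ for the range of $S_b$, which is spanned by the differences of the speaker means. The *Fisher subspace* is
$$F=S_m^{-1}V.$$
It equals $S_w^{-1}V$ when $S_w$ is invertible. The orthogonal projector onto a subspace $U$ is denoted by $P_U$.

Consider the increments
$$y_t=x_t-x_{t-1}=D_t+n_t,\qquad D_t=\mu_{c(t)}-\mu_{c(t-1)},\qquad n_t=g_t-g_{t-1}.$$
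With $\mathcal E_t$ denoting the average over $t$, put $\Gamma=\mathbb E n_tn_t^\top$ and $J=\mathcal E_t D_tD_t^\top$. The range of $J$ is $V$.

*Assumption 1:* For some $q\in(0,1)$ and $\lambda\in(0,1]$:

a) $c(t)=c(t-1)$ for at least $qT$ values of $t$;

b) $|\mu_c|\le1$ for all $c$, and the stacked vector $(g_0,\dots,g_T)$ has covariance at most $I$;

c) $S_m\succeq\lambda I$ and $J\succeq\lambda P_V$.

Part b) fixes the scale, and holds for the noise whenever its spectral density is at most $I$. Part c) asks that changes occur along every direction of $V$. Since $\operatorname{tr}J\le4$, it implies $\dim V\le4/\lambda$. The number of speakers enters the bounds only through $\lambda$.

Throughout this section, $C$ and $c$ denote positive constants that depend only on $j$.

### B. Definition of the Estimator

For a symmetric matrix $\Sigma$, define the symmetric Hermite tensors $W_r(y;\Sigma)$ by
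$$\exp\big(z^\top y-\tfrac12z^\top\Sigma z\big)=\sum_{r\ge0}\frac{\langle W_r(y;\Sigma),z^{\otimes r}\rangle}{r!}.$$
Writing $\odot$ for the symmetrized tensor product, the definition gives
$$W_r(y+y';\Sigma+\Sigma')=\sum_{s=0}^r\binom rs W_s(y;\Sigma)\odot W_{r-s}(y';\Sigma').\tag{1}$$
Also $\mathbb E W_s(n_t;\Gamma)=0$ for $s\ge1$. Hence
$$H_r:=\mathcal E_tW_r(D_t;J)=\mathbb E\,\mathcal E_tW_r(y_t;\Gamma+J).\tag{2}$$
The left side lies in $V^{\otimes r}$. The right side involves only the increments and their total second moment, so it can be estimated without knowing $\Gamma$.

For even $r$, the symbols $\|\cdot\|_{\rm sq}$ and $\|\cdot\|_*$ denote the spectral and nuclear norms of a tensor reshaped as a $d^{r/2}\times d^{r/2}$ matrix. If $G\sim N(0,J)$, then $W_r(D_t;J)=\mathbb E(D_t+\mathrm iG)^{\otimes r}$. Since $|D_t|\le2$ and $\operatorname{tr}J\le4$, for $r\le4j$ we obtain
$$\|W_r(D_t;J)\|_F\le C,\qquad\text{and}\qquad\|H_r\|_*\le C\ \text{ for even }r.\tag{3}$$

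*Definition 1 (Estimator of Order $j$):* Let $\xi=C_1(d^{2j}\log(2d)/T)^{1/2}$ and $\zeta=C_2\sqrt\xi$, with sufficiently large constants $C_1,C_2$ depending on $j$.

Step 1) Compute $\hat\Sigma=\mathcal E_ty_ty_t^\top$ and $\hat H_r=\mathcal E_tW_r(y_t;\hat\Sigma)$ for $r=4,6,\dots,4j$.

Step 2) Reshape each $\hat H_r$ as a square matrix and replace each singular value $s$ by $(s-\xi)_+$. Call the result $\tilde H_r$.

Step 3) Reshape each $\tilde H_r$ as a $d\times d^{r-1}$ matrix, and place these side by side to form $\tilde M$. Let $\hat V$ be the span of the left singular vectors of $\tilde M$ whose singular values exceed $\zeta$.

Step 4) Output $\hat F=\hat S_m^{-1}\hat V$, where $\hat S_m$ is the sample covariance of the frames.

Counting a singular value decomposition as cubic, the cost is $O(Td^{4j}+d^{6j})$ operations.

### C. Recovery Guarantees

The vector $D_t$ vanishes whenever the speaker is unchanged. The thresholds measure how large an atom at zero a law can have while imitating Gaussian moments.

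*Lemma 1:* Let $Z\sim N(0,1)$ and $j\ge0$. Every polynomial $p$ of degree at most $2j+1$ satisfies
$$\theta_j\,p(0)^2\le\mathbb Ep(Z)^2.$$
Equality holds for an even polynomial $p_j$ of degree $2j$ with $p_j(0)=1$.

*Proof:* The orthonormal Hermite polynomials satisfy $h_{2i+1}(0)=0$ and $h_{2i}(0)^2=(2i-1)!!/(2i)!!$. Induction on $j$ gives $\sum_{i\le2j+1}h_i(0)^2=1/\theta_j$. Expand $p$ in this basis and apply the Cauchy–Schwarz inequality. Equality holds for $p_j=\theta_j\sum_{i\le2j}h_i(0)h_i$. ∎

Let $M$ be formed from $H_4,H_6,\dots,H_{4j}$ as in Step 3.

*Lemma 2:* Under Assumption 1 with $q>\theta_j$, the column space of $M$ is $V$. Its nonzero singular values are at least
$$\sigma=c\,(q-\theta_j)\lambda^{2j}.$$

*Proof:* The columns lie in $V$ by (2). Fix a unit vector $v\in V$ and put $\tau^2=v^\top Jv\ge\lambda$ and $z_t=v^\top D_t/\tau$. In terms of the monic Hermite polynomials,
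$$p_j^2=\theta_j+\sum_{r=2,4,\dots,4j}a_r\mathrm{He}_r .$$
We have $\mathcal E_tp_j(z_t)^2\ge q$, because at least a fraction $q$ of the $z_t$ vanish. Moreover $\mathcal E_t\mathrm{He}_2(z_t)=0$. Thus some even $r\in[4,4j]$ has $|\mathcal E_t\mathrm{He}_r(z_t)|\ge c(q-\theta_j)$. For this $r$,
$$|M^\top v|\ge|\langle H_r,v^{\otimes r}\rangle|=\tau^r\,|\mathcal E_t\mathrm{He}_r(z_t)|\ge\sigma.\qquad∎$$

In words, correlated Gaussian noise can cancel the speakers' contribution to every second-order statistic, but it cannot conceal a large enough atom. The next lemma shows that temporal dependence costs only a constant factor when the tensors are estimated.

*Lemma 3:* Under Assumption 1b):

a) if $T\ge d$, then $\mathbb E\|\hat\Sigma-\Gamma-J\|+\mathbb E\|\hat S_m-S_m\|\le C\sqrt{d/T}$;

b) if $T\ge d^{2j}\log(2d)$, then with probability at least $0.95$, $\|\hat H_r-H_r\|_{\rm sq}\le\xi$ for all $r=4,6,\dots,4j$.

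The proof is given in Appendix A.

*Theorem 1:* Let Assumption 1 hold with $q>\theta_j$, and let $0<\varepsilon<1$. If
$$T\ \ge\ \frac{C\,d^{2j}\log(2d)}{\big(\varepsilon\,(q-\theta_j)\,\lambda^{2j+1}\big)^4},$$
then with probability at least $0.9$, $\dim\hat F=\dim F$ and $\|P_{\hat F}-P_F\|\le\varepsilon$.

*Proof:* By Lemma 3 and Markov's inequality, with probability at least $0.9$ the bounds in part b) hold and $\|\hat S_m-S_m\|\le\xi$.

Weyl's inequality gives $\|\tilde H_r\|_*\le\|H_r\|_*$, and clearly $\|\tilde H_r-H_r\|_{\rm sq}\le2\xi$. By (3),
$$\|\tilde H_r-H_r\|_F^2\le\|\tilde H_r-H_r\|_{\rm sq}\,\|\tilde H_r-H_r\|_*\le C\xi.$$
The Frobenius norm does not depend on the reshaping, so $\|\tilde M-M\|\le\zeta$.

The condition on $T$ makes $\zeta\le\varepsilon\lambda\sigma/12$ and $\xi\le\varepsilon\lambda/2$. By Lemma 2, exactly $\dim V$ singular values of $\tilde M$ exceed $\zeta$, and these are at least $\sigma/2$. Every $v\in\hat V$ is therefore $\tilde Mz$ for some $|z|\le2|v|/\sigma$. Since $Mz\in V$,
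$$|v-P_Vv|\le2\zeta|v|/\sigma.$$

Now take a unit vector $f\in\hat F$ and put $v=\hat S_mf\in\hat V$. Then $|v|\le3$, because $\|S_m\|\le2$. The vector $f'=S_m^{-1}P_Vv$ lies in $F$, and
$$|f-f'|=\big|S_m^{-1}\big((S_m-\hat S_m)f+v-P_Vv\big)\big|\le\frac{\xi+6\zeta/\sigma}{\lambda}\le\varepsilon.$$
The two subspaces have equal dimension, so the bound on the projectors follows. ∎

The power $d^{2j}$ is not needed statistically.

*Theorem 2:* For every $q>0$, $\lambda$ and $\varepsilon$, there is a constant $A$ with the following property. Under Assumption 1, some estimator, not required to be efficient, achieves the conclusion of Theorem 1 whenever $T\ge Ad$.

*Proof:* Choose $j$ with $\theta_j<q$. For a unit vector $v$ and $s\le4j$, let $m_s(v)=\mathcal E_t\mathbb E(v^\top y_t)^s$. These moments are bounded by $C$. By (2), $\langle H_r,v^{\otimes r}\rangle$ is a fixed polynomial in them.

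Let $\hat m_s(v)$ be the corresponding empirical moment after clipping $v^\top y_t$ to $[-B,B]$. Its bias is at most $C/B$. The stacked vector $(n_t)$ has covariance at most $4I$. Hence $\hat m_s(v)$ is a $(2sB^{s-1}/\sqrt T)$-Lipschitz function of a standard Gaussian vector. As a function of $v$ it is $sB^{s-1}\|\hat\Sigma\|^{1/2}$-Lipschitz, and $\|\hat\Sigma\|\le C$ with probability $0.99$ by Lemma 3a).

Fix $\eta>0$ and take $B$ large. Apply Gaussian concentration on a net of the sphere with $e^{O(d)}$ points. For $A$ large, with probability at least $0.95$, all the numbers $\langle H_r,v^{\otimes r}\rangle$ are then estimated to within $\eta$, uniformly in $v$.

Select any symmetric tensors $\tilde H_r$ that agree with these estimates to within $\eta$ and are supported on a common subspace of dimension at most $4/\lambda$. The true tensors qualify. Each difference $\tilde H_r-H_r$ is supported on at most $8/\lambda$ dimensions, and its form is at most $2\eta$ in absolute value on the unit sphere. By equivalence of norms, $\|\tilde M-M\|\le C(j,\lambda)\eta$.

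Use this bound as $\zeta$ in Step 3. For small $\eta$, the proof of Theorem 1 applies, with Lemma 3a) controlling $\hat S_m$. ∎

## III. Speaker Diarization Using the Subspace

The reference for diarization is the Bayes classifier that sees one frame and knows $S_w$, the speaker means, and the speakers' shares $\pi_c$ of the frames. Denote its error rate by $R^*$.

*Corollary 1:* Let Assumption 1 hold with $q>\theta_j$. Suppose also that $S_w\succeq\lambda I$, that every share is at least $\lambda$, and that $|\mu_a-\mu_b|\ge\lambda$ for $a\ne b$. For every $\varepsilon>0$ there is $A=A(j,q,\lambda,\varepsilon)$ with the following property. If $T\ge Ad^{2j}\log(2d)$, an algorithm using $O(A(Td^{4j}+d^{6j}))$ operations mislabels at most a fraction $R^*+\varepsilon$ of the frames, up to renaming the speakers, with probability at least $0.8$.

*Proof:* Let the columns of $B$ be an orthonormal basis of $F$. The likelihood ratios between speakers depend on $x$ only through $B^\top x$. For a uniformly chosen frame, $(c(t),B^\top x_t)$ has the law
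$$\Pi=\sum_c\pi_c\,\delta_c\otimes N(B^\top\mu_c,B^\top S_wB).$$
Its parameters lie in a compact set $\Theta$ that depends only on $\lambda$. There are at most $1/\lambda$ speakers and dimensions, the covariance lies between $\lambda I$ and $I$, and the means lie in the unit ball. The means are at least $\lambda^2$ apart, as one sees by projecting $\mu_a-\mu_b$ on $S_w^{-1}(\mu_a-\mu_b)\in F$.

Apply Theorem 1 with accuracy $\varepsilon'$, and choose an orthonormal basis $\hat B$ of $\hat F$. After a rotation of $B$, which preserves $\Theta$, we have $\|\hat B-B\|\le2\varepsilon'$.

We claim that, for small $\varepsilon'$ and large $T$, the empirical law of $(c(t),\hat B^\top x_t)$ is arbitrarily close to $\Pi$ in the bounded-Lipschitz metric, with probability at least $0.8$. For the unrotated $B$, every Lipschitz average has variance $O(1/T)$ by the Gaussian Poincaré inequality. Since second moments are bounded, finitely many test functions determine the metric to any given precision. The metric is rotation invariant. Finally, replacing $B$ by $\hat B$ moves the points by $O(\varepsilon')$ in root mean square, by Lemma 3a).

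The algorithm chooses, from a fine grid in $\Theta$, the mixture closest to the empirical law of $\hat B^\top x_t$. It labels the frames by that mixture's Bayes rule. The size of the grid does not depend on $d$.

Finite Gaussian mixtures are identifiable up to renaming [19]. By compactness, the chosen parameters therefore approach the true ones uniformly over $\Theta$ as the tolerances tend to zero. The decision boundaries lie in hyperplanes, which have $\Pi$-measure zero. Along any convergent sequence of parameters, the empirical error thus tends to the Bayes error. A second use of compactness makes this uniform. ∎

## IV. Optimality of the Exponents

We now show that the exponent $2j$ cannot be improved by estimators that are polynomials of low degree in the data. This is a standard model of efficient estimation [20]. Degrees logarithmic in the dimension already include many spectral and iterative methods, and our bound allows a small power of $d$.

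### A. A Conversation That Imitates a Gaussian Process

*Lemma 4:* Let $j\ge1$ and $0<q<\theta_{j-1}$. There exist $\rho\in(0,1)$ and a stationary, irreducible, aperiodic Markov chain $(u_t)$ on a finite subset of $\mathbb R$ such that $\Pr(u_t=u_{t-1})>q$ and
$$\mathbb E[e_t^r\mid u_{t-1}]=\mathbb EZ^r\quad\text{for }r\le4j-1,\qquad\text{where }e_t=\frac{u_t-\rho u_{t-1}}{\bar\rho},\quad\bar\rho=\sqrt{1-\rho^2}.\tag{4}$$

*Proof:* Fix $q'\in(q,\theta_{j-1})$. On polynomials of degree at most $4j-1$, consider the functionals
$$\ell_b(p)=\mathbb Ep(Z)-b\,p(0),\qquad b\in\{0,q'\}.$$
A nonzero nonnegative polynomial in this space is a sum of squares of polynomials of degree at most $2j-1$. Lemma 1, applied with $j-1$, gives
$$\ell_b(p)\ge(1-q'/\theta_{j-1})\,\mathbb Ep(Z)>0.$$
By the separating hyperplane theorem, each $\ell_b$ lies in the interior of the convex cone generated by point evaluations.

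Each $\ell_b$ is therefore a combination, with strictly positive coefficients, of finitely many evaluations that span the dual space. Such a representation survives small changes in the evaluation points and in the functional. Consequently there are $B,\eta>0$ such that, whenever a set $\Lambda$ has a point within $\eta$ of every point of $[-B,B]$:

- some probability law on $\Lambda$ has the first $4j-1$ Gaussian moments;
- if $z_0\in\Lambda$ and $|z_0|\le\eta$, this law can be chosen with mass at least $q'$ at $z_0$.

Put $R=\bar\rho B/(1-\rho)$, and take the state space
$$S=\bar\rho\eta\,\mathbb Z\cap[-R,R].$$
For $s\in S$ and $|z|\le B$ we have $|\rho s+\bar\rho z|\le R$. Rounding toward zero shows that $\Lambda_s=(S-\rho s)/\bar\rho$ has the property required of $\Lambda$.

From state $s$, draw $z\in\Lambda_s$ from a law as above and move to $\rho s+\bar\rho z$. This gives (4). Staying at $s$ corresponds to $z_0=(1-\rho)s/\bar\rho$. Give this point mass at least $q'$ whenever $|z_0|\le\eta$.

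Restrict the chain to a recurrent class and start it in stationarity. By (4), $\mathbb Eu_t^2=1$. Since $z_0^2\le(1-\rho)s^2$, Markov's inequality gives
$$\Pr(u_t=u_{t-1})\ge q'\Big(1-\frac{1-\rho}{\eta^2}\Big).$$
This exceeds $q$ when $\rho$ is close to $1$. Some state of the class has a self-loop, so the chain is aperiodic. ∎

The correlation of the noise is what allows $\rho$ to be close to $1$. The chain can then stay in place with high probability even though its innovations look Gaussian.

### B. The Lower Bound

The following lemma converts moment matching into a bound on estimation.

*Lemma 5:* Let $m\ge3$, $b\ge1$ and $\vartheta\in(0,1)$. Suppose that real random variables $e_1,\dots,e_n$, bounded by $b$, satisfy:

a) their joint moments of total degree less than $m$ are those of independent standard normals;

b) for all $t$ and $h\ge1$, the joint law of $(e_s)_{s\le t}$ and $(e_s)_{s\ge t+h}$ is within $b\vartheta^h$ in total variation of the product of its marginals.

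Independently, let $v$ be uniform on the unit sphere and let $\gamma_t\sim N(0,I_d)$ be independent. For $a\in[0,1)$, put
$$w_t=ae_tv+(I-a^2vv^\top)^{1/2}\gamma_t.$$
If $\beta>0$, $d\ge d_0(m,b,\vartheta,\beta)$ and $n\le2d^{m/2-\beta}$, then every matrix-valued polynomial $f$ of degree at most $d^{\beta/(8m)}$ satisfies
$$\mathbb E\|f(w)-vv^\top\|_F^2\ge1-3/d.\tag{5}$$

The proof is given in Appendix B. For comparison, the constant estimator $I/d$ has error $1-1/d$.

Take the chain of Lemma 4, and regard its states as speakers. Let $\omega_t\in\mathbb R^d$ have independent coordinates, each a stationary Gaussian autoregression with variance $1$ and coefficient $\rho$. With $v$ uniform on the sphere, define the recording
$$x_t=a\,u_t\,v+(I-a^2vv^\top)^{1/2}\omega_t.\tag{6}$$

*Theorem 3:* Let $j\ge1$, $0<q<\theta_{j-1}$ and $a\in[1/2,1)$.

a) After multiplication by a constant, the recording (6) satisfies Assumption 1 and has $F=\operatorname{span}(v)$, with probability tending to one as $T\to\infty$. The constant, the value of $\lambda$ and the number of speakers depend only on $j$ and $q$.

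b) Let $\beta>0$, $d\ge d_0(j,q,\beta)$ and $T\le d^{2j-\beta}$. Every matrix-valued polynomial $f$ of degree at most $d^{\beta/(32j)}$ in the whole recording satisfies
$$\mathbb E\|f(x_0,\dots,x_T)-P_{\operatorname{span}(v)}\|_F^2\ge1-3/d.$$

*Proof:* The speaker means are bounded. The noise is stationary, with spectral density at most $(1+\rho)/(1-\rho)$. By the ergodic theorem, the frequency of unchanged speakers tends to a limit above $q$, and
$$S_m\to I,\qquad J\to2(1-\rho)a^2vv^\top.$$
Since $v$ is an eigenvector of $S_m$, part a) follows.

For b), pass to the innovations $w_0=x_0$ and $w_t=(x_t-\rho x_{t-1})/\bar\rho$. This linear bijection preserves degrees. The $w_t$ have the form in Lemma 5, with $e_0=u_0$ and with $e_t$ as in (4).

Stationarity and (4) give $\mathbb Eu_0^r=\mathbb E(\rho u_0+\bar\rho Z)^r$ for $r\le4j-1$, with $Z$ independent of $u_0$. These equations determine the moments recursively, so the moments are Gaussian. Conditioning successively on the past then verifies hypothesis a) of Lemma 5 with $m=4j$. Hypothesis b) is the geometric mixing of a finite irreducible aperiodic chain. ∎

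For $\theta_j<q<\theta_{j-1}$, Theorems 1 and 3 give the same exponent $2j$. Wallis' formula gives $\theta_j\sim\sqrt{\pi/(4j)}$, which accounts for the last row of Table I.

The bound is uniform in $a$. As $a\to1$, the Mahalanobis distance between any two speakers tends to infinity, so supervised classification becomes arbitrarily accurate. Moreover, given $v$, the covariance function of (6) equals that of $\omega$. The expected scatter matrices used by FLsD on fixed windows therefore contain no information about $v$, whatever the window length.

### C. Pure Threads and Noisy Pairs

FLsD tries to discard mixed windows and makes no use of the order of the remaining threads. The next statement, a thread version of the construction in [8], shows what this can cost.

*Proposition 1:* For every $k\ge2$ there is a model with $k$ speakers, independent pure threads of any length, and stationary Gaussian noise within each thread, for which $F=\operatorname{span}(v)$ and the following holds. If $\beta>0$ and $d$ is large, then (5) holds for every polynomial of degree at most $d^{\beta/(16k)}$ in at most $d^{k-\beta}$ threads.

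*Proof:* Draw the $e_i$ independently from the $k$-point Gauss–Hermite rule, which matches Gaussian moments of degree less than $2k$. Define $w_i$ as in Lemma 5, with $a>0$. Let the frames of thread $i$ be $w_i$ plus independent $N(0,I)$ vectors.

Conditioning an estimator on $w$ gives a polynomial in $w$, with no larger degree and no larger mean squared error. Apply Lemma 5 with $m=2k$. ∎

Theorems 1–3 also apply to $T$ independent must-link pairs, of which a fraction $q$ are correct. The noise in each pair may have any fixed joint Gaussian law with equal marginals, subject to Assumption 1b) and c). The upper bounds use only that the within-pair noise differences have a common covariance and a bounded stacked covariance. For the lower bound, use independent copies of $(x_0,x_1)$ from (6). Thus Table I also describes recovery from noisy pairs, as studied in [4], once conditional independence is dropped.

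## V. Discussion

Under Assumption 1, temporal continuity can replace labels in FLD even when the noise varies as slowly as the speakers do. If turns last more than three frames on average, fourth moments of the increments recover the Fisher subspace from $O(d^2\log d)$ frames. The signal comes from the contrast between increments that cross a speaker change and those that do not. This is why a collection of pure threads can be much less useful than the recording it was cut from.

The results have several limits. The noise is Gaussian, stationary and common to all speakers. Noise that jumps whenever the speaker changes is not covered. The lower bounds hold for low-degree polynomials, not for all polynomial-time algorithms. Lattice methods can beat such bounds in essentially noiseless problems [21], so the relevant regime of (6) has $a<1$ fixed. At a threshold $q=\theta_j$, the results only place the exponent between $2j$ and $2j+2$. Finally, the constants have not been optimized, and the estimator has not been evaluated on speech.

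## Appendix

### A. Proof of Lemma 3

Put $H_r^\circ=\mathcal E_tW_r(y_t;\Gamma+J)$. By (1), $H_r^\circ-H_r$ is a linear combination, with total coefficient at most $C$, of mode permutations of tensors
$$X=\mathcal E_t\,W_s(n_t;\Gamma)\otimes B_t,\qquad B_t=W_{r-s}(D_t;J),\qquad1\le s\le r.$$
By (3), $\|B_t\|_F\le C$.

*Removing the dependence.* Write the process $n$ as $s^{-1/2}\sum_{i=1}^sn^{(i)}$, where the $n^{(i)}$ are independent copies of it. The residuals $n^{(i)}-n/\sqrt s$ are independent of $n$. At a common time, distinct residuals have cross-covariance $-\Gamma/s$. Isserlis' formula therefore gives
$$\mathbb E\big[n_t^{(1)}\otimes\dots\otimes n_t^{(s)}\,\big|\,n\big]=s^{-s/2}W_s(n_t;\Gamma).$$
Each stacked $n^{(i)}$ has covariance at most $4I$. Adding an independent centered Gaussian vector turns it into $2\gamma^{(i)}$, with $\gamma^{(i)}$ standard Gaussian. Multilinearity and Jensen's inequality now show that, for every norm,
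$$\mathbb E\|X\|\le(2\sqrt s)^s\,\mathbb E\|X'\|,\qquad X'=\mathcal E_t\,\gamma_t^{(1)}\otimes\dots\otimes\gamma_t^{(s)}\otimes B_t.\tag{7}$$
The summands of $X'$ are independent and centered. In particular, $\mathbb E\|X'\|_F^2\le Cd^s/T$, and so
$$\mathbb E\|H_r^\circ-H_r\|_F\le Cd^{r/2}/\sqrt T.\tag{8}$$

*Part a).* We have $\hat\Sigma-\Gamma-J=H_2^\circ-H_2$. The term with $s=1$ has expected Frobenius norm at most $C\sqrt{d/T}$. For $s=2$, $X'$ equals $G_1^\top G_2/T$ for independent standard Gaussian $T\times d$ matrices. Its expected spectral norm is at most
$$2\sqrt d\,(\sqrt T+\sqrt d)/T\le4\sqrt{d/T}.$$
The same argument applies to $\hat S_m-S_m$, with $g_t$ in place of $n_t$. The additional centering term has expected norm $\mathbb E|\mathcal E_tg_t|^2\le d/T$.

*Part b).* We use the following inequality [22]. For independent centered $N\times N$ matrices $S_t$,
$$\mathbb E\Big\|\sum_tS_t\Big\|\le C\sqrt{\nu\log(2N)}+C\log(2N)\Big(\mathbb E\max_t\|S_t\|^2\Big)^{1/2},$$
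where $\nu=\max\{\|\sum_t\mathbb ES_tS_t^\top\|,\|\sum_t\mathbb ES_t^\top S_t\|\}$.

Consider a square reshaping of any mode permutation of $X'$. Suppose that $i$ Gaussian modes index the rows and $s-i$ index the columns. Both numbers are at most $r/2$. Up to reordering rows and columns, $TS_t$ is the Kronecker product of a rank-one matrix, formed from the Gaussian vectors, with a reshaping $B_t'$ of $B_t$. Thus
$$T^2\,\mathbb ES_tS_t^\top=d^{s-i}\,I\otimes B_t'B_t'^\top,$$
and similarly for $S_t^\top S_t$. It follows that $\nu\le Cd^{r/2}/T$. Gaussian tail bounds give
$$\Big(\mathbb E\max_t\|S_t\|^2\Big)^{1/2}\le C(d+\log T)^{2j}/T.$$
Let $\xi_0=(d^{2j}\log(2d)/T)^{1/2}\le1$. Using $(\log T)^{2j}\le C\sqrt T$ and (7), we obtain
$$\mathbb E\|H_r^\circ-H_r\|_{\rm sq}\le C\xi_0.\tag{9}$$

It remains to replace $\Gamma+J$ by $\hat\Sigma$. Put $E=\hat\Sigma-\Gamma-J$. By (1),
$$\hat H_r-H_r^\circ=\sum_{i=1}^{r/2}(-1)^i\binom r{2i}(2i-1)!!\;H^\circ_{r-2i}\odot E^{\odot i}.$$
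By Markov's inequality, (8) and (9) hold without the expectations, with larger constants, for all even $r\le4j$ with probability at least $0.95$. On this event $\|E\|_F\le Cd/\sqrt T$, and
$$\|\hat H_r-H_r^\circ\|_F\le C\sum_{i=1}^{r/2}\Big(\frac d{\sqrt T}\Big)^i\Big(1+\frac{d^{r/2-i}}{\sqrt T}\Big)\le C\Big(\frac d{\sqrt T}+\frac{d^{r/2}}T\Big)\le C\xi_0.$$
Combining this with (9) proves the claim. ∎

### B. Proof of Lemma 5

Here $C$ depends on $m$, $b$ and $\vartheta$. Let $K=\lfloor d^{\beta/(8m)}\rfloor$. Write $\|\cdot\|_Q$ for the $L^2$ norm under the standard Gaussian law $Q$ on $\mathbb R^{nd}$. The symbol $\mathbb E$ refers to the model in the lemma.

*Cumulants.* Let $\kappa_r$ be the order-$r$ cumulant tensor of $e=(e_1,\dots,e_n)$. Consider times $t_1,\dots,t_r$ whose largest consecutive gap, after sorting, is $h$.

If $h\ge1$, the cumulant would vanish if the variables on the two sides of that gap were independent. In the moment–cumulant formula, a partition with $l$ blocks contributes $\pm(l-1)!$ times a product of $l$ moments. The sum of $l!$ over all partitions is at most $r^r$. Hypothesis b) therefore gives
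$$|\kappa_r(t_1,\dots,t_r)|\le(Cr)^r\vartheta^h.$$
The same bound holds directly for $h=0$.

Given $t_1$, at most $(2r)^r(h+1)^r$ tuples have largest gap $h$. Also $\sum_h(h+1)^r\vartheta^h\le r!/(1-\vartheta)^{r+1}$. Summing over $t_2,\dots,t_r$ and then taking the Euclidean norm in $t_1$ yields
$$\|\kappa_r\|_F/r!\le\sqrt n\,(Cr^2)^r.$$

By hypothesis a), as formal power series in $\alpha\in\mathbb R^n$,
$$\mathbb E\,e^{\alpha^\top e-|\alpha|^2/2}=\exp\Big(\sum_{r\ge m}\frac{\langle\kappa_r,\alpha^{\otimes r}\rangle}{r!}\Big)=:\sum_{i\ge0}\langle\phi_i,\alpha^{\otimes i}\rangle,$$
with symmetric tensors $\phi_i$ and $\phi_0=1$. Each $\phi_i$ with $i\ge1$ is a sum over at most $2^i$ compositions of $i$. Each composition has at most $i/m$ parts. Hence
$$i!\,\|\phi_i\|_F^2\le(Ci^5n^{1/m})^i.\tag{10}$$

*Hermite coefficients.* Conditioning on $v$ and integrating out $\gamma$ gives
$$\mathbb E\big[e^{z^\top w-|z|^2/2}\,\big|\,v\big]=\sum_ia^i\langle\phi_i,\alpha^{\otimes i}\rangle,\qquad\alpha_t=v^\top z_t.$$
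Thus $\mathbb E[W_i(w;I)\mid v]=i!\,a^i\,\phi_i\otimes v^{\otimes i}$, with the modes suitably paired.

Let $v'$ be an independent copy of $v$, and define
$$b_i^2=i!\,\|\phi_i\|_F^2\;\mathbb E(v^\top v')^i.$$
The last expectation vanishes for odd $i$. For even $i$ it is at most $(i/d)^{i/2}$, and
$$\mathbb E(v^\top v')^{i+2}=\frac{i+1}{d+i}\,\mathbb E(v^\top v')^i.$$
By (10) and the bound on $n$, we have $b_0=1$ and
$$K^ib_i^2\le\big(Cd^{-\beta/(8m)}\big)^i\qquad(1\le i\le2K).\tag{11}$$

A scalar polynomial in the $i$th Hermite level has the form $\psi=\langle A,W_i(w;I)\rangle$ with $A$ symmetric, and $\|\psi\|_Q^2=i!\|A\|_F^2$. The Cauchy–Schwarz inequality gives
$$|\mathbb E\psi|\le b_i\|\psi\|_Q.\tag{12}$$
Apply the same computation to the matrix-valued $f$, with the additional factor $vv^\top$, and sum over levels. By (11), for large $d$,
$$|\mathbb E\langle f,vv^\top\rangle|\le\|f\|_Q\Big(\sum_{i\le K}\frac{(i+1)b_i^2}{d}\Big)^{1/2}\le\sqrt{2/d}\;\|f\|_Q.\tag{13}$$

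*Comparing second moments.* Let $p$ be an entry of $f$, and let $\psi_i$ be the $i$th Hermite component of $p^2$, for $0\le i\le2K$. Gaussian hypercontractivity [23] states that a polynomial of degree at most $l$ satisfies $\|\cdot\|_{L^s(Q)}\le(s-1)^{l/2}\|\cdot\|_Q$ for $s\ge2$. Together with Hölder's inequality, it gives
$$\|\psi_i\|_Q^2=\mathbb E_Q[p^2\psi_i]\le\|p\|_{L^{2+2/K}(Q)}^2\,\|\psi_i\|_{L^{K+1}(Q)}\le\mathrm e^2K^{i/2}\|p\|_Q^2\,\|\psi_i\|_Q.$$
Now $\psi_0=\|p\|_Q^2$, so (11) and (12) imply, for large $d$,
$$\big|\mathbb Ep^2-\|p\|_Q^2\big|\le\mathrm e^2\|p\|_Q^2\sum_{i=1}^{2K}K^{i/2}b_i\le\tfrac13\|p\|_Q^2.$$
Summing over the entries gives $\|f\|_Q^2\le\frac32s^2$, where $s^2=\mathbb E\|f\|_F^2$. By (13),
$$\mathbb E\|f-vv^\top\|_F^2\ge s^2-2s\sqrt{3/d}+1\ge1-3/d.\qquad∎$$

## References

[1] T. Giannakopoulos and S. Petridis, "Fisher linear semi-discriminant analysis for speaker diarization," *IEEE Trans. Audio, Speech, Lang. Process.*, vol. 20, 2012.

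[2] A. Bar-Hillel, T. Hertz, N. Shental, and D. Weinshall, "Learning a Mahalanobis metric from equivalence constraints," *JMLR*, vol. 6, 2005.

[3] L. Wiskott and T. Sejnowski, "Slow feature analysis: Unsupervised learning of invariances," *Neural Comput.*, vol. 14, 2002.

[4] P. Bansal, A. Kavis, and S. Sanghavi, "Understanding contrastive learning via Gaussian mixture models," in *Proc. NeurIPS*, 2025, arXiv:2411.03517.

[5] I. Kaddouri and M. Ndaoud, "Sharp and adaptive cluster recovery in slowly mixing Gaussian hidden Markov models," arXiv:2610.09123, 2026.

[6] F. A. Mikulasch and F. Zenke, "Predictive self-supervised learning provably identifies stochastic signals under nuisance," arXiv:2609.37789, 2026.

[7] P. Gulati and I. Nemenman, "Contrast encodes inductive bias: Separating slow noise from dynamics in predictive representation learning," arXiv:2606.07770, 2026.

[8] I. Diakonikolas, D. M. Kane, and A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," in *Proc. FOCS*, 2017.

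[9] P. Anderson, M. Bafna, R.-D. Buhai, P. K. Kothari, and D. Steurer, "Dimension reduction via sum-of-squares and improved clustering algorithms for non-spherical mixtures," arXiv:2411.12438, 2024.

[10] D. Davis, M. Díaz, and K. Wang, "Clustering a mixture of Gaussians with unknown covariance," arXiv:2110.01602, 2021.

[11] M. Ivkov and P. K. Kothari, "List-decodable covariance estimation," in *Proc. STOC*, 2022.

[12] I. Tecuapetla-Gómez and A. Munk, "Autocovariance estimation in regression with a discontinuous signal and $m$-dependent errors: A difference-based approach," *Scand. J. Statist.*, 2017.

[13] G. Blanchard, M. Kawanabe, M. Sugiyama, V. Spokoiny, and K.-R. Müller, "In search of non-Gaussian components of a high-dimensional distribution," *JMLR*, vol. 7, 2006.

[14] R. Dudeja and D. Hsu, "Statistical-computational trade-offs in tensor PCA and related problems via communication complexity," *Ann. Statist.*, vol. 52, 2024.

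[15] E. Richard and A. Montanari, "A statistical model for tensor PCA," in *Proc. NIPS*, 2014.

[16] C. Mao and A. S. Wein, "Optimal spectral recovery of a planted vector in a subspace," arXiv:2105.15081, 2021.

[17] G. Szegő, *Orthogonal Polynomials*, 4th ed. Providence, RI: AMS, 1975.

[18] I. Diakonikolas, D. M. Kane, A. Pensia, T. Pittas, and A. Stewart, "Statistical query lower bounds for list-decodable linear regression," in *Proc. NeurIPS*, 2021.

[19] S. J. Yakowitz and J. D. Spragins, "On the identifiability of finite mixtures," *Ann. Math. Statist.*, vol. 39, 1968.

[20] T. Schramm and A. S. Wein, "Computational barriers to estimation from low-degree polynomials," *Ann. Statist.*, vol. 50, 2022.

[21] I. Zadik, M. J. Song, A. S. Wein, and J. Bruna, "Lattice-based methods surpass sum-of-squares in clustering," in *Proc. COLT*, 2022.

[22] J. A. Tropp, "The expected norm of a sum of independent random matrices: An elementary approach," in *High Dimensional Probability VII*. Birkhäuser, 2016.

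[23] S. Janson, *Gaussian Hilbert Spaces*. Cambridge, U.K.: Cambridge Univ. Press, 1997.
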